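# The Sharp Truncation Range of the Small-Uniform Statistic in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small-uniform statistic of Leung and Tam (2021) is the largest standardized error of the functional PCA estimator over a subspace of growing dimension $k$. They approximate it by a Gaussian supremum after dividing both by a diverging factor, under a condition that forces $k=o(n^{1/39})$. We remove that factor and prove a non-asymptotic bound of order $\sqrt{k/n}+k^{3/2}(\log k)/n$, allowing dependent scores with six moments. The approximation therefore holds for $k=o((n/\log n)^{2/3})$. For Gaussian regressors with polynomially decaying eigenvalues, this condition is also necessary. At the boundary the statistic has a shifted normal limit, and we compute the shift exactly.

**Keywords and phrases:** Coupling, functional linear model, functional principal components, Gaussian supremum, phase transition, Stein's method.

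Inference with the functional principal components (FPCA) estimator requires a choice of the number $k$ of components. Bias falls as $k$ grows, but the empirical eigenvectors deteriorate, and under polynomial eigenvalue decay the usual perturbation arguments stop near $k=\sqrt n$. We ask how large $k$ may be before inference that is uniform over directions actually fails.

This paper makes two contributions. The first, Theorem 2.1, strengthens the main theorem of Leung and Tam (2021) to an approximation on the scale of the statistic's own fluctuations, valid well beyond $\sqrt n$. The second, Theorem 2.2, shows that the resulting range of $k$ cannot be enlarged, and identifies the limit law at its edge.

The closest work is Leung and Tam (2021), which builds on Cardot, Mas and Sarda (2007). Related quadratic statistics were studied by Cardot et al. (2003), Hilgert, Mas and Verzelen (2013), and Imaizumi and Kato (2019). The last two papers use multivariate Berry–Esseen bounds, with an error of order $k^{3/2}/\sqrt n$ in Hilgert et al. Yeon (2026) gives Gaussian and bootstrap approximations for an operator-scaled FPCA estimator. To our knowledge, none of these identifies a necessary and sufficient range of $k$. The exponent $2/3$ is familiar from likelihood ratio tests (Portnoy, 1988; He et al., 2021). The logarithm in our threshold comes from estimating the principal subspace.

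Section 1 sets up the model and recalls the earlier theorem. Section 2 states the results, Section 3 applies them to testing, and Section 4 concludes. The proofs are in the Appendix.

## 1 Functional linear model

Let $\mathscr H$ be a real, separable, infinite-dimensional Hilbert space. We observe $n$ independent copies $(Y_i,X_i)$ of
$$Y=\langle\rho,X\rangle+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,\qquad \mathbb E[\varepsilon^2\mid X]=\sigma^2>0 .$$
The regressor is centered, and its covariance operator $\Gamma$ is injective and of trace class. Its eigenvalues are $\lambda_1>\lambda_2>\cdots$, with orthonormal eigenbasis $(e_j)$. The scores $\xi_j=\langle X,e_j\rangle/\sqrt{\lambda_j}$ are orthonormal in $L^2(\mathbb P)$ and need not be independent.

### 1.1 Estimation and assumptions

Let $\Gamma_n=n^{-1}\sum_iX_i\otimes X_i$ have eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots\ge0$ and orthonormal eigenbasis $(\hat e_r)$, chosen as a measurable function of the $X_i$. Fix $k=k_n$ with $2\le k\le n$. Let $\Pi$ and $\hat\Pi$ project onto the first $k$ population and empirical eigenvectors. Given $f_n:(0,\infty)\to(0,\infty)$, with $f_n(0):=0$, put
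$$\hat\rho=\sum_{r\le k}f_n(\hat\lambda_r)\Big\langle \frac1n\sum_iY_iX_i,\hat e_r\Big\rangle\hat e_r,\qquad \Gamma^\dagger=\sum_{j\le k}f_n(\lambda_j)\,e_j\otimes e_j .$$

**Assumption 1 (Moments).** $\sup_j\mathbb E\xi_j^6\le M$ and $\mathbb E[\varepsilon^4\mid X]\le M\sigma^4$.

**Assumption 2 (Spectrum).** For some $\kappa\in(0,1]$ and all $j<l$,
$$\lambda_j-\lambda_l\ge\kappa(1-j/l)\lambda_j,\qquad \sum_{m>j}\lambda_m\le j\lambda_j/\kappa .$$

Both assumptions are in force throughout. The condition on the scores is that of Leung and Tam. For $\varepsilon$ they list only a variance, although their proof uses sixth moments of $\langle h,\Gamma^\dagger X\rangle\varepsilon$.

Their proof also takes both inequalities of Assumption 2 from Lemma 1 of Cardot et al. (2007), as consequences of convexity. We assume the inequalities directly, since the convex sequence $1/(j\log^2(j+1))$ violates the second. They hold for $j^{-\alpha}$ with $\alpha>1$, for exponential decay, and for Brownian motion. We impose no condition on $\rho\in\mathscr H$.

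The statistic also involves a constant $a_n\ge0$. Both tuning choices enter through
$$b_n=\sup_{s\ge\lambda_k/2}|sf_n(s)-1|,\qquad \nu_n=a_n\sqrt{\lambda_1}+b_n\sqrt{n\,\mathbb EY^2}/\sigma .$$
For a fixed model, $\nu_n\to0$ means $a_n\to0$ and $b_n=o(n^{-1/2})$. The simple and ridge regularizations of Leung and Tam satisfy this under their conditions.

### 1.2 Motivation

Let $Z_n$ be the supremum defined in Section 2, and let $\widetilde Z_n$ be its Gaussian counterpart. Leung and Tam study $W_n=Z_n/\beta_n$ and $\widetilde W_n=\widetilde Z_n/\beta_n$, where $\beta_n\to\infty$.

**Theorem (Leung and Tam, 2021, Theorem 2.1).** *Under their Assumptions 1–4, if $k/n\to0$, then*
$$|W_n-\widetilde W_n|=O_{\mathbb P}\Big(\frac{k^{11/2}(\log k)^{3/2}}{\beta_n}+\frac{k^{13/2}(\log k)^{9/2}\log n}{n^{1/6}}\Big).$$

The second term vanishes only if $k=o(n^{1/39})$. The first term always exceeds the fluctuations of $\widetilde W_n$, which have order $1/\beta_n$. The bound therefore does not control the size of a test. For that purpose one needs $Z_n-\widetilde Z_n\to0$.

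## 2 The small-uniform statistic

**Definition 2.1.** Let $\mathcal J_n$ be the unit ball of $\operatorname{span}\{e_1,\dots,e_k\}$. Put $\Psi=\Gamma^{1/2}\Gamma^\dagger$ and $t_n(h)=\|\Psi h\|+a_n$. With $0/0=0$, define
$$Z_n=\frac{\sqrt n}{\sigma}\sup_{h\in\mathcal J_n}\frac{\langle\hat\rho-\hat\Pi\rho,h\rangle}{t_n(h)},\qquad \widetilde Z_n=\sup_{h\in\mathcal J_n}G_n(h),$$
where $G_n$ is a centered Gaussian process with covariance $\langle\Psi h,\Psi h'\rangle/(t_n(h)t_n(h'))$.

We abbreviate
$$q=\frac{k^2}{n},\qquad \ell=1+\log\min\Big\{k,\frac nk\Big\},\qquad \gamma_n=\sqrt{\frac kn}+\frac{k^{3/2}\ell}{n}+\nu_n .$$

### 2.1 Main results

**Theorem 2.1 (Gaussian approximation).** *On an extension of the probability space there is a version of $G_n$, independent of $X_1,\dots,X_n$, such that*
$$\mathbb E\min\Big\{1,\frac{|Z_n^2-\widetilde Z_n^2|}{\sqrt k}\Big\}\le C\gamma_n. \tag{1}$$
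*Moreover, $\sup_x|\mathbb P(Z_n^2\le x)-\mathbb P(\chi_k^2\le x)|\le C\sqrt{\gamma_n}$. The constant $C$ depends only on $M$ and $\kappa$. If $\gamma_n\to0$, then*
$$|Z_n-\widetilde Z_n|=O_{\mathbb P}(\gamma_n),\qquad |W_n-\widetilde W_n|=O_{\mathbb P}(\gamma_n/\beta_n)$$
*for every positive sequence $\beta_n$. This applies whenever $\nu_n\to0$ and $k=o((n/\log n)^{2/3})$.*

**Theorem 2.2 (Sharpness).** *Let the scores be independent, and let $\lambda_j=c_0(j+j_0)^{-\alpha}$ with $c_0>0$, $j_0>-1$ and $\alpha>1$. Let $k\to\infty$, $k/n\to0$ and $\nu_n\to0$. Suppose that either $X$ is Gaussian or $k=o(n^{2/3})$.*

*(i) If $k\ge\sqrt n$, the coupling of Theorem 2.1 satisfies*
$$Z_n-\widetilde Z_n=-(1+o_{\mathbb P}(1))\frac{k^{3/2}\log(n/k)}{2\alpha^2n}+O_{\mathbb P}(\nu_n).$$

*(ii) If $k^{3/2}(\log n)/n\to\theta\in[0,\infty)$, then*
$$Z_n-\sqrt k\rightsquigarrow\mathcal N\Big(-\frac{\theta}{6\alpha^2},\frac12\Big).$$
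*If the ratio tends to infinity, then $Z_n-\sqrt k\to-\infty$ in probability. In every case $\widetilde Z_n-\sqrt k\rightsquigarrow\mathcal N(0,\frac12)$.*

*(iii) A coupling with $Z_n-\widetilde Z_n\to0$ in probability exists if and only if $k=o((n/\log n)^{2/3})$.*

*(iv) If $k\ge\sqrt n$, $\nu_n=0$ and $\gamma_n\to0$, there is $c>0$ such that, for large $n$, the left side of (1) is at least $c\gamma_n$ under every coupling.*

*Proof outline.* When $\hat\lambda_k>0$, define
$$p_i=\Big(\frac{\langle X_i,\hat e_r\rangle}{\sqrt{n\hat\lambda_r}}\Big)_{r\le k},\qquad S=\sum_i\frac{p_i\varepsilon_i}{\sigma},\qquad T=\Big(\sqrt{\lambda_j/\hat\lambda_r}\,\langle e_j,\hat e_r\rangle\Big)_{j,r\le k}. \tag{2}$$
Then $\sum_ip_ip_i^\top=I_k$, and $Z_n=\|TS\|$ if $\nu_n=0$. The key quantity is $L=\frac12\|\hat\Pi-\Pi\|_{\rm HS}^2$.

- *Step I: Bias.* We show that $\mathbb EL\le Cq\ell$, and that $\operatorname{tr}(T^\top T)=k-L$ up to an error of order $\sqrt q+q\sqrt\ell$.
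- *Step II: Distribution.* We couple $\|S\|^2$ to a $\chi^2_k$ variable with an error of order $\sqrt q$.
- *Step III: Exact constant.* In the setting of Theorem 2.2(i), we show that $L/(q\ell)\to\alpha^{-2}$ in probability.

Thus $Z_n$ behaves like $\widetilde Z_n-L/(2\sqrt k)$. The Appendix gives the details. ∎

**Remark 2.1 (Six moments are needed).** Bound (1) is false if the sixth moment of the scores is replaced by a $p$th moment with $2<p<6$. Take $k=\lceil n^{1-2/p}\rceil$, $\nu_n=0$ and independent normal errors, so that $\gamma_n\to0$.

Let $u=k^{-1/2}(1,\dots,1)$. Let the first $k$ scores be a standard normal vector in $u^\perp$ plus an independent term $\zeta u$. Here $\zeta$ is symmetric, with $\zeta^2=\delta^2$ with probability $1-1/n$ and $\zeta^2=n-(n-1)\delta^2$ otherwise. Let the other scores be independent standard normal. All scores then have uniformly bounded $p$th moments.

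Set $\lambda_j=j^{-2}$ for $j\le k$ and $\lambda_j=\delta'j^{-2}$ for $j>k$, with $\delta,\delta'\in(0,1)$. Assumption 2 holds with $\kappa=1$. As $\delta'\to0$, $TT^\top$ tends to the inverse of the empirical second moment matrix of the first $k$ scores. With probability at least $1/4$, that inverse has norm at least $\delta^{-2}$. Hence $\mathbb P(Z_n^2>2k)\ge1/5$ for small enough $\delta$ and $\delta'$, whereas $\mathbb P(\chi_k^2>3k/2)\to0$.

## 3 Hypothesis testing

To test $\rho=\rho_0$ at level $\tau$, evaluate $Z_n$ at $\rho_0$ and reject when $Z_n^2$ exceeds the upper $\tau$-quantile of $\chi^2_k$. By Theorem 2.1 the size is within $C\sqrt{\gamma_n}$ of $\tau$, so no Gaussian process has to be simulated.

For Brownian regressors, $\alpha=2$. By Theorem 2.2(ii), the limiting size is $\mathbb P(\mathcal N(0,1)>z_{1-\tau}+\sqrt2\,\theta/24)$, where $z_{1-\tau}$ is the normal quantile.

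When $\Gamma$ is unknown, one uses the plug-in statistic $\hat Z_n$, in which $(\hat\lambda_j,\hat e_j)$ replaces $(\lambda_j,e_j)$ in $\mathcal J_n$ and $t_n$.

**Proposition 3.1.** *If $f_n(s)=1/s$, the coupling of Theorem 2.1 also satisfies*
$$\mathbb E\min\{1,|\hat Z_n^2-\widetilde Z_n^2|/\sqrt k\}\le C(\sqrt{k/n}+\nu_n)+\mathbb P(\hat\lambda_k=0).$$

So the plug-in test is valid for all $k=o(n)$, provided $\nu_n\to0$ and $\mathbb P(\hat\lambda_k=0)\to0$. In the setting of Theorem 2.2, $\hat Z_n$ and $Z_n$ are asymptotically equivalent exactly in the range (iii). In either statistic, $\sigma$ may be replaced by an estimator with $\hat\sigma/\sigma=1+o_{\mathbb P}(k^{-1/2})$.

## 4 Concluding remarks

The Gaussian approximation of the small-uniform statistic holds until the squared error of the principal subspace reaches order $\sqrt k$. We do not claim that the term $\sqrt{k/n}$, which matters only for $k<\sqrt n$, or the square root in the Kolmogorov bound is optimal. The exact shift for dependent scores also remains open.

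## Appendix A: Proofs

The constants $c,C>0$ depend only on $M$ and $\kappa$, and in Section A.3 also on $\alpha$ and $j_0$. We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for operator and vector norms, and $\mathbf X=(X_1,\dots,X_n)$.

Let $V=\Gamma_n-\Gamma$. Its entries in the basis $(e_j)$ satisfy $\mathbb EV_{jl}^2\le M\lambda_j\lambda_l/n$. The array $w_{jr}=\langle e_j,\hat e_r\rangle^2$ is doubly stochastic, so
$$L=\sum_{j\le k<r}w_{jr}=\sum_{r\le k<j}w_{jr}.$$
For bounded $\phi$,
$$\|\phi(\Gamma_n)-\phi(\Gamma)\|_2^2=\sum_{j,r}w_{jr}|\phi(\hat\lambda_r)-\phi(\lambda_j)|^2. \tag{3}$$
If $\epsilon$ has independent centered entries with unit variance and fourth moments at most $M$, then expanding the square gives, for any real or complex symmetric matrix $A$,
$$\mathbb E|\epsilon^\top A\epsilon-\operatorname{tr}A|^2\le C\|A\|_2^2. \tag{4}$$

**Remark A.1 (Relation to earlier arguments).** Weighting $V$ by the resolvent is an established idea (Cardot et al., 2007; Mas and Ruymgaart, 2015; Jirak and Wahl, 2020). It gives $L\lesssim q\log k$ when $k\log k\lesssim\sqrt n$, and Wahl (2022) proves a minimax lower bound of order $q\ell$. We need a bound for larger $k$, so we do not require the weighted perturbation to be small. Its large eigenvalues are handled by a rank argument.

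For compact $K$ with singular values $s_1(K)\ge s_2(K)\ge\cdots$, let
$$\Phi(K)=\sum_r\min\{s_r(K)^2,s_r(K)^4\}.$$

**Lemma A.1.** *Let $J$ be bounded with $Je_j=\sqrt{u_j/\lambda_j}\,e_j$. Put $K=JVJ$, $\Sigma_1=\sum u_j$ and $\Sigma_2=\sum u_j^2$. Then*
$$\mathbb E\|JX\|^6\le M\Sigma_1^3,\qquad \mathbb E\|K\|_2^2\le \frac{M\Sigma_1^2}{n},\qquad \mathbb E\Phi(K)\le \frac{C\Sigma_1^2(\Sigma_1+\Sigma_2)}{n^2}.$$

*Proof.* Let $\zeta=JX$, so that $\|\zeta\|^2=\sum u_j\xi_j^2$. Minkowski's inequality gives the first bound, and $\mathbb E\|K\|_2^2\le\mathbb E\|\zeta\|^4/n$ gives the second.

Write $K=K'+K''$, where $K'$ and $K''$ are the centered averages of $\zeta_i\otimes\zeta_i$ restricted to $\|\zeta_i\|^2\le n$ and to $\|\zeta_i\|^2>n$. Then $\mathbb E\|K''\|_2^2\le M\Sigma_1^3/n^2$.

Next write $K'=n^{-1}\sum A_i$ with $A_i$ centered and i.i.d. Expanding the fourth power and using $\operatorname{tr}(A_1A_2A_1A_2)\le\operatorname{tr}(A_1^2A_2^2)$,
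$$\mathbb E\|K'\|_4^4\le n^{-3}\,\mathbb E\|A_1\|_4^4+3n^{-2}\|\mathbb EA_1^2\|_2^2 .$$
By the truncation, $\mathbb E\|A_1\|_4^4\le16nM\Sigma_1^3$. Also $0\le\mathbb EA_1^2\le\mathbb E[\|\zeta\|^2\zeta\otimes\zeta]$. Put $c_{jl}=\mathbb E[\|\zeta\|^2\xi_j\xi_l]$. Bessel's inequality for $(\xi_l)$, followed by Hölder's inequality, gives
$$\|\mathbb EA_1^2\|_2^2\le\sum_{j,l}u_ju_lc_{jl}^2\le\sum_ju_j^2\sum_lc_{jl}^2\le\sum_ju_j^2\,\mathbb E[\|\zeta\|^4\xi_j^2]\le M\Sigma_1^2\Sigma_2 .$$
Finally, $s_{2r-1}(K)\le s_r(K')+s_r(K'')$ implies $\Phi(K)\le32(\|K'\|_4^4+\|K''\|_2^2)$. ∎

Let $\mu=\mu_k=(\lambda_k+\lambda_{k+1})/2$, $x_j=\lambda_j-\mu$ and $y_r=\hat\lambda_r-\mu$. For $t>0$ and $z=\mu(1+\mathrm it)$, let $R=(\Gamma-z)^{-1}$ and $\hat R=(\Gamma_n-z)^{-1}$. Define
$$H(t)=t\mu(\hat R-R+RVR),\qquad F(t)=\|t\mu(\hat R-R)\|_2^2 .$$
By (3),
$$F(t)=\sum_{j,r}w_{jr}\,\delta_{t\mu}(x_j,y_r)^2,\qquad \delta_\eta(x,y)=\frac{\eta|x-y|}{\sqrt{(x^2+\eta^2)(y^2+\eta^2)}} .$$

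**Lemma A.2.** *Let $J=|\Gamma-z|^{-1/2}$ and $K=JVJ$. For every realization of the data, $\|H(t)\|_2^2\le C\Phi(K)$.*

*Proof.* Let $\eta=t\mu$. We have $\|J\|^2\le1/\eta$ and $R=JUJ$ with $U$ unitary. Split $K=K_1+K_2$ spectrally, with $K_1$ carrying the eigenvalues in $[-\frac12,\frac12]$. Put $V_i=J^{-1}K_iJ^{-1}$ and $R_1=(\Gamma+V_1-z)^{-1}$. Then
$$\hat R-R+RVR=JUK_1(U^{-1}+K_1)^{-1}K_1UJ+(\hat R-R_1)+RV_2R .$$
In Hilbert–Schmidt norm, the first term is at most $2\|K_1\|_4^2/\eta$ and the third is at most $\|K_2\|_2/\eta$. The second has operator norm at most $2/\eta$ and rank at most $\operatorname{rank}K_2\le4\|K_2\|_2^2$. The claim follows because $\|K_1\|_4^4+\|K_2\|_2^2\le4\Phi(K)$. ∎

Let $m_j=k+1-j$ for $j\le k$, and $m_j=j-k$ for $j>k$. In these two cases $|x_j|$ is at least $(\lambda_j-\lambda_{k+1})/2$ and $(\lambda_k-\lambda_j)/2$, respectively. Assumption 2 therefore gives
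$$|x_j|\ge\tfrac\kappa4\min\{1,m_j/k\}\max\{\lambda_j,\mu\}. \tag{5}$$

**Lemma A.3.** *For $0<t\le1$,*
$$\mathbb E\|t\mu RVR\|_2^2\le Cq,\qquad \mathbb E\|H(t)\|_2^2\le\frac{Cq^2\log^2(e/t)}{kt}.$$
*Consequently $\mathbb EF(t)\le Cq+Cq^2\log^2(e/t)/(kt)$.*

*Proof.* Put $u_j=\lambda_j/|\lambda_j-z|$ and $v_j=t\mu/|\lambda_j-z|\le1$. We have $|\lambda_j-z|\ge\frac t2\max\{\lambda_j,\mu\}$. Together with (5), this gives
$$u_j\le\frac{Ck}{m_j+kt},\qquad v_j\le\frac{Ckt}{m_j+kt}\qquad(j\le2k),$$
and $u_j\le C\lambda_j/\lambda_k$ for $j>2k$. By Assumption 2, it follows that $\Sigma_1\le Ck\log(e/t)$, $\Sigma_2\le Ck/t$ and $\sum u_jv_j\le Ck$. The first expectation is at most $M(\sum u_jv_j)^2/n$. The second is bounded by Lemmas A.1 and A.2. ∎

### A.1 Step I

Call $(j,r)$ a *crossing pair* if $x_j>0\ge y_r$ or $x_j<0<y_r$. Let $L_+$ and $L_-$ be the sums of $w_{jr}$ over these two kinds of pair. Let $\hat N(s)=\#\{r:\hat\lambda_r>s\}$. Then
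$$\hat N(\mu)-k=L_--L_+,\qquad \min\{L_+,L_-\}\le L\le\max\{L_+,L_-\}. \tag{6}$$
The identity follows from double stochasticity. If $\hat N(\mu)\le k$, the two expressions for $L$ give $L_-\le L\le L_+$. Otherwise they give the reverse inequalities.

**Proposition A.4.** $\mathbb EL\le\mathbb E(L_++L_-)\le Cq\ell$.

*Proof.* Let $t_0=\kappa\max\{1,q\ell\}/(4k)$. Since $q\ell\le k$, we have $t_0\le\kappa/4$. Also $\log(e/t_0)\le C\ell$.

By (5), $|x_j|<t_0\mu$ forces $m_j<\max\{1,q\ell\}$. There are at most $2q\ell$ such indices, and each contributes at most one.

For any other crossing pair, let $d=\max\{|x_j|,|y_r|\}$, so that $t_0\mu\le d\le|x_j-y_r|$. If $d\le\mu$, choose $t\in\{1,\frac12,\frac14,\dots\}$ with $d\le t\mu<2d$. Then $\delta_{t\mu}(x_j,y_r)\ge1/4$. If $d>\mu$, then $\delta_\mu(x_j,y_r)\ge1/2$, because the nonpositive coordinate is at least $-\mu$. Lemma A.3 now gives
$$\mathbb E(L_++L_-)\le2q\ell+16\sum_{i\ge0:\,2^{-i}\ge t_0}\mathbb EF(2^{-i})\le Cq\ell+\frac{Cq^2\ell^2}{kt_0}\le Cq\ell .\qquad∎$$

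Put $\Lambda=\Gamma+\lambda_k$, $\hat\Lambda=\Gamma_n+\lambda_k$, $K_0=\Lambda^{-1/2}V\Lambda^{-1/2}$ and $\mathcal E=\{\|K_0\|\le1/4\}$. For $J=\Lambda^{-1/2}$ we have $\Sigma_2\le\Sigma_1\le Ck$. Lemma A.1 and Markov's inequality give
$$\mathbb E\|K_0\|_2^2\le Cq,\qquad \mathbb P(\mathcal E^c)\le Ck^3/n^2. \tag{7}$$

**Proposition A.5.** *On $\mathcal E$ we have $\hat\lambda_k\ge\lambda_k/2$ and $\|T\|\le2$. With $B=T^\top T$,*
$$\mathbb E\,\mathbf 1_{\mathcal E}|\operatorname{tr}B-k+L|\le C(\sqrt q+q\sqrt\ell),\qquad \mathbb E\,\mathbf 1_{\mathcal E}\|B-I\|_2\le C\sqrt q+\mathbb E\min\{L,\sqrt L\}.$$

*Proof.* Work on $\mathcal E$, where $\frac34\Lambda\le\hat\Lambda\le\frac54\Lambda$. The min–max principle gives $\lambda_k/2\le\hat\lambda_k\le3\lambda_k/2$. Hence $\langle h,\Lambda h\rangle\le4\langle h,\Gamma_nh\rangle$ on the range of $\hat\Pi$, and so $\|T\|\le2$. Furthermore,
$$Q:=\sum_{j,r}\frac{w_{jr}(\lambda_j-\hat\lambda_r)^2}{(\lambda_j+\lambda_k)(\hat\lambda_r+\lambda_k)}=\|\Lambda^{-1/2}V\hat\Lambda^{-1/2}\|_2^2\le\tfrac43\|K_0\|_2^2 .$$

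Let $d_{jr}=1-\hat\lambda_r/\lambda_j$. Then $\sum_rw_{jr}d_{jr}=-V_{jj}/\lambda_j$, and for $r\le k$,
$$\frac{\lambda_j}{\hat\lambda_r}=1+d_{jr}+\frac{(\lambda_j-\hat\lambda_r)^2}{\lambda_j\hat\lambda_r}.$$
Multiplying by $w_{jr}$ and summing over $j,r\le k$ gives the identity
$$\operatorname{tr}B-k+L=-\sum_{j\le k}\frac{V_{jj}}{\lambda_j}-\sum_{j\le k<r}w_{jr}d_{jr}+\sum_{j,r\le k}w_{jr}\frac{(\lambda_j-\hat\lambda_r)^2}{\lambda_j\hat\lambda_r}.$$
The first sum has second moment at most $Mq$. The second is at most $\sqrt{5LQ}$ in absolute value, by Cauchy–Schwarz. The third is at most $6Q$. Proposition A.4 and (7) give the first bound.

For the second, let $O=(\langle e_j,\hat e_r\rangle)_{j,r\le k}$. Since $(x^{-1/2}-1)^2\le(1-x)^2/x$ for $x>0$, we have $\|T-O\|_2^2\le6Q$. Thus $\|B-O^\top O\|_2\le3\sqrt{6Q}$. Finally, $I-O^\top O$ lies between $0$ and $I$ and has trace $L$, so its Hilbert–Schmidt norm is at most $\min\{L,\sqrt L\}$. ∎

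Identify $\operatorname{span}\{e_1,\dots,e_k\}$ with $\mathbb R^k$. For a standard normal vector $g$, the process $G_n(h)=\langle g,\Psi h\rangle/t_n(h)$ has the required covariance.

**Lemma A.6.** *If $\nu_n\le1/2$, then*
$$\mathbb E\,\mathbf 1_{\mathcal E}\big|Z_n^2-\|TS\|^2\big|+\mathbb E\big|\widetilde Z_n^2-\|g\|^2\big|\le C\sqrt k\,\nu_n .$$

*Proof.* Let $\mathcal M(v)=\sup_{h\in\mathcal J_n}\langle v,\Psi h\rangle/t_n(h)$. Cauchy–Schwarz and the choice $h=\Psi^{-1}v/\|\Psi^{-1}v\|$ give $\|v\|-a_n\|\Psi^{-1}v\|\le\mathcal M(v)\le\|v\|$. Therefore
$$0\le\|v\|^2-\mathcal M(v)^2\le2a_n\|v\|\,\|\Psi^{-1}v\| . \tag{8}$$
Since $b_n\le1/2$, we have $\|\Psi^{-1}\|_2^2\le4\operatorname{tr}\Gamma\le C\lambda_1$. This handles $\widetilde Z_n=\mathcal M(g)$.

On $\mathcal E$, substituting the model into $\hat\rho$ gives $Z_n=\mathcal M(v)$ with $v=DT(S+\hat Dy)$, where
$$D=\operatorname{diag}\Big(\frac1{\lambda_jf_n(\lambda_j)}\Big),\qquad \hat D=\operatorname{diag}\big(\hat\lambda_rf_n(\hat\lambda_r)-1\big),\qquad y=\sum_i\frac{p_iY_i}{\sigma}.$$
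Here $\|D-I\|\le2b_n$, $\|\hat D\|\le b_n$ and $\|y\|^2\le\sum_iY_i^2/\sigma^2$. Also $\mathbb E[SS^\top\mid\mathbf X]=I_k$. It follows that
$$\mathbb E\,\mathbf 1_{\mathcal E}\|v-TS\|^2\le C\nu_n^2,\qquad \mathbb E\,\mathbf 1_{\mathcal E}\|v\|^2\le Ck,\qquad \mathbb E\,\mathbf 1_{\mathcal E}\|\Psi^{-1}v\|^2\le C\lambda_1 .$$
Now apply (8) and Cauchy–Schwarz. ∎

### A.2 Step II

Let $\omega_i=\|p_i\|^2$ denote the leverages. They satisfy $\omega_i\le1$ and $\sum_i\omega_i=k$.

**Lemma A.7.** $\mathbb E\,\mathbf 1\{\hat\lambda_k>0\}\sum_i\omega_i^2\le Cq$.

*Proof.* Let $d\le16\|K_0\|_2^2$ be the number of eigenvalues of $K_0$ below $-1/4$. As quadratic forms, $\hat\Lambda\ge\frac34\Lambda$ on a subspace $\mathcal V_0$ of codimension $d$.

If $d<k$, the min–max principle gives $\hat\lambda_{k-d}\ge\lambda_k/2$, and we set $\mathcal V=\mathcal V_0\cap\operatorname{span}\{\hat e_1,\dots,\hat e_{k-d}\}$. Otherwise set $\mathcal V=\{0\}$. In both cases $\dim\mathcal V\ge k-2d$, and $\langle h,\Lambda h\rangle\le4\langle h,\Gamma_nh\rangle$ on $\mathcal V$.

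Let $P$ and $P'$ project $\mathbb R^n$ onto the images of $\operatorname{ran}\hat\Pi$ and $\mathcal V$ under $h\mapsto(\langle X_i,h\rangle)_i$. Then $P_{ii}=\omega_i$, and $P-P'$ is a projection of rank at most $2d$. Moreover,
$$P'_{ii}=\sup_{h\in\mathcal V}\frac{\langle X_i,h\rangle^2}{n\langle h,\Gamma_nh\rangle}\le\frac4n\|\Lambda^{-1/2}X_i\|^2 .$$
Thus $\sum_i\omega_i^2\le32n^{-2}\sum_i\|\Lambda^{-1/2}X_i\|^4+4d$. Apply Lemma A.1 and (7). ∎

**Proposition A.8.** *On an extension of the probability space there is a standard normal $g\in\mathbb R^k$, independent of $\mathbf X$, such that*
$$\mathbb E\,\mathbf 1\{\hat\lambda_k>0\}\,\big|\|S\|^2-\|g\|^2\big|\le C\sqrt q .$$

*Proof.* Condition on $\mathbf X$ with $\hat\lambda_k>0$. Put $W=\|S\|^2$ and $\epsilon_i=\varepsilon_i/\sigma$.

We use the following bounds from Gaunt, Pickett and Reinert (2017, equations (1.7), (1.8) and (2.5)). For smooth $\phi$ with $|\phi'|\le1$, the Stein equation
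$$2xu'(x)+(k-x)u(x)=\phi(x)-\mathbb E\phi(\chi_k^2)$$
has a solution with $|u|\le1$, $|u'|\le C/\sqrt k$ and $|xu''(x)|\le C$ on $(0,\infty)$.

Fix $i$. Let $S_0=S-p_i\epsilon_i$, $a=\langle p_i,S_0\rangle$ and $W(s)=\|S_0+sp_i\|^2$. Put $\varphi_i(s)=(a+\omega_is)\,u(W(s))$, so that
$$\varphi_i'(s)=\omega_i\,u(W(s))+2(a+\omega_is)^2u'(W(s)).$$
We have $\sum_i\epsilon_i\varphi_i(\epsilon_i)=Wu(W)$ and $\sum_i\varphi_i'(\epsilon_i)=ku(W)+2Wu'(W)$. Hence
$$\mathbb E\phi(W)-\mathbb E\phi(\chi^2_k)=\sum_i\mathbb E[\varphi_i'(\epsilon_i)-\epsilon_i\varphi_i(\epsilon_i)]. \tag{9}$$

The bounds on $u$ give
$$|u'(W(s))-u'(W(0))|\le C\min\Big\{1,\Big|\log\frac{W(s)}{W(0)}\Big|\Big\}\le \frac{C\sqrt{\omega_i}\,|s|}{\|S_0\|}.$$
Therefore $|\varphi_i'(s)-\varphi_i'(0)|\le CA_i(|s|+s^2)$, where
$$A_i=\frac{\omega_i|a|+\omega_i^2}{\sqrt k}+\frac{\sqrt{\omega_i}\,a^2}{\|S_0\|},$$
and the last term is zero when $S_0=0$. The affine function $\varphi_i(0)+s\varphi_i'(0)$ contributes nothing to (9). Since $A_i$ is independent of $\epsilon_i$ and $\mathbb E\epsilon_i^4\le M$, the $i$th term of (9) is at most $C\,\mathbb EA_i$ in absolute value.

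We have $\mathbb Ea^2\le\omega_i$. By (4), $\mathbb E(\|S_0\|-\sqrt k)^2\le2+2\operatorname{Var}(W)/k\le C$. Also, since $|a|\le\sqrt{\omega_i}\|S_0\|$,
$$\sqrt k\,a^2/\|S_0\|\le a^2+\sqrt{\omega_i}\,|a|\,\big|\|S_0\|-\sqrt k\big| .$$
These facts give $\mathbb EA_i\le C\omega_i^{3/2}/\sqrt k$. By Cauchy–Schwarz, the conditional 1-Wasserstein distance between $W$ and $\chi_k^2$ is at most $C(\sum_i\omega_i^2)^{1/2}$.

The randomized conditional quantile transform produces a variable $\chi^2$ that attains this distance and has law $\chi_k^2$ given $\mathbf X$. On $\{\hat\lambda_k=0\}$, draw $\chi^2$ independently. Let $g$ be $\chi$ times an independent uniform unit vector. Lemma A.7 completes the proof. ∎

**Proof of Theorem 2.1.** We may assume $\nu_n\le1/2$. By (4), on $\mathcal E$,
$$\mathbb E\big[\,|S^\top(B-I)S-\operatorname{tr}(B-I)|\ \big|\ \mathbf X\big]\le C\|B-I\|_2 .$$
Combining this with Proposition A.5, Lemma A.6 and Proposition A.8 gives
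$$\mathbb E\,\mathbf 1_{\mathcal E}\big|Z_n^2-\|g\|^2+L\big|\le C\big(\sqrt k\,\nu_n+\sqrt q+q\sqrt\ell+\mathbb E\min\{L,\sqrt L\}\big). \tag{10}$$
By (7), $\mathbb P(\mathcal E^c)\le Ck^{3/2}/n$. Proposition A.4 then yields
$$\mathbb E\min\{1,|Z_n^2-\|g\|^2|/\sqrt k\}\le C\gamma_n,$$
and Lemma A.6 gives (1).

The density of $\chi^2_k/\sqrt k$ is bounded uniformly in $k\ge2$. Markov's inequality at level $\sqrt{\gamma_n}$ therefore gives the Kolmogorov bound. The $O_{\mathbb P}$ statements follow from $|x-\|g\||\le|x^2-\|g\|^2|/\|g\|$ for $x\ge0$, and from $\sqrt k/\|g\|=O_{\mathbb P}(1)$. ∎

**Proof of Proposition 3.1.** Again assume $\nu_n\le1/2$. On $\{\hat\lambda_k>0\}$, apply (8) with $v=S$ and with $\operatorname{diag}(\hat\lambda_r^{-1/2})$ in place of $\Psi$. Since $\mathbb E\operatorname{tr}\Gamma_n\le C\lambda_1$, this gives
$$\mathbb E\,\mathbf 1\{\hat\lambda_k>0\}\big|\hat Z_n^2-\|S\|^2\big|\le C\sqrt k\,\nu_n .$$
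Now use Proposition A.8 and Lemma A.6. ∎

### A.3 Step III

Lemma A.9 and Proposition A.10 assume the setting of Theorem 2.2(i), with $n$ large. Thus $q\ge1$ and $\ell=1+\log(n/k)\to\infty$. Put
$$m_*=q\ell^2,\qquad t_*=m_*/k,\qquad \eta=t_*\mu .$$
Note that $m_*\ell^3/k\to0$ and $\log(e/t_*)\le\ell$. Let $L_0$ be the sum of $w_{jr}$ over crossing pairs with $|x_j|\le\eta$.

**Lemma A.9.** $\mathbb EL_0\le Cq\sqrt\ell$.

*Proof.* We use the Schur complement method of random matrix theory (see Bai and Silverstein, 2010). Fix $j$ with $|x_j|\le\eta$ and write $m=m_j$. By (5), $m\le Cm_*=o(k)$. Hence $\lambda_j\sim\mu$ and $|x_j|\asymp\mu m/k$. In this proof, let $z=\lambda_j+\mathrm i|x_j|$ and $\varphi(s)=s/(s-z)$.

Define $A:e_j^\perp\to\mathbb R^n$ by $Ah=n^{-1/2}(\langle X_i,h\rangle)_i$, and let $G=\varphi(AA^*)$. The vector $\Xi\in\mathbb R^n$ of $j$th scores is independent of $G$. The Schur complement formula reads
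$$[(\Gamma_n-z)^{-1}]_{jj}=\frac1{\lambda_j\tau_j-\mathrm i|x_j|},\qquad \tau_j=\frac{\Xi^\top(I-G)\Xi}{n}-1 .$$
A crossing pair has $|\hat\lambda_r-\lambda_j|\ge|x_j|$. So the contribution of $j$ to $L_0$ is at most
$$2\sum_r\frac{w_{jr}(\hat\lambda_r-\lambda_j)^2}{(\hat\lambda_r-\lambda_j)^2+x_j^2}=2\operatorname{Re}\big(\lambda_j\tau_j[(\Gamma_n-z)^{-1}]_{jj}\big)\le\frac{Ck}{m}|\tau_j| . \tag{11}$$
The identity $|\varphi|^2=\operatorname{Re}\varphi+(\lambda_j/|x_j|)\operatorname{Im}\varphi$ gives $\|G\|_2^2\le Ck|\operatorname{tr}G|$. By (4) and $\sqrt n\le k$,
$$\mathbb E|\tau_j|\le C(k+\mathbb E|\operatorname{tr}G|)/n. \tag{12}$$

We first show that $|\sum_l\varphi(\lambda_l)|\le Ck$. The term $l=j$ is $O(k)$. By Assumption 2, so is the sum over $|l-j|>j/2$. For $1\le d\le j/2$, the power law gives
$$|\varphi(\lambda_{j-d})+\varphi(\lambda_{j+d})|=\Big|2+\frac{z(\lambda_{j-d}+\lambda_{j+d}-2z)}{(\lambda_{j-d}-z)(\lambda_{j+d}-z)}\Big|\le C+\frac{C(d^2+km)}{(d+m)^2},$$
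and these bounds also sum to $O(k)$.

Next let $N(s)$ and $N_j(s)$ count the eigenvalues of $\Gamma$ and $A^*A$ above $s$. By interlacing, $0\le\hat N-N_j\le1$. We have
$$\Big|\operatorname{tr}G-\sum_l\varphi(\lambda_l)\Big|\le\int_0^\infty\frac{|z|}{|s-z|^2}\,|N_j(s)-N(s)|\,ds .$$
Each $s\in[\mu/2,2\mu]$ lies between two midpoints $\mu_{k'+1}$ and $\mu_{k'}$ with $k'\asymp k$. Apply (6) and Proposition A.4 at both midpoints. By monotonicity of $\hat N$, this gives $\mathbb E|N_j(s)-N(s)|\le Cq\ell$. So this part of the integral has expectation at most $Cq\ell k/m$.

Outside that interval the kernel is at most $C\lambda_k/(s+\lambda_k)^2$. The rest of the integral is thus at most
$$C\sum_r\frac{\hat\lambda_r}{\hat\lambda_r+\lambda_k}+C\sum_l\frac{\lambda_l}{\lambda_l+\lambda_k}.$$
Its expectation is $O(k)$, because $\sum_{r>k}\hat\lambda_r\le\operatorname{tr}((I-\Pi)\Gamma_n)$.

Hence $\mathbb E|\operatorname{tr}G|\le Ck(1+q\ell/m)$. By (11) and (12),
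$$\mathbb EL_0\le C\sum_{1\le m\le Cq\ell^2}\min\Big\{1,\frac qm+\frac{q^2\ell}{m^2}\Big\}\le Cq\sqrt\ell,$$
where the last step splits the sum at $m=q\sqrt\ell$. ∎

**Proposition A.10.** $L/(q\ell)\to\alpha^{-2}$ *in probability.*

*Proof.* Let $\psi(x)=\pi^{-1}\arctan(x/\eta)$, so that $\delta_\eta(x,y)=\sin(\pi|\psi(x)-\psi(y)|)$. Put
$$\hat\Pi_+=\mathbf 1\{\Gamma_n>\mu\},\qquad \Delta=\psi(\Gamma_n-\mu)-\psi(\Gamma-\mu).$$

*Smoothing.* If $x$ and $y$ lie on the same side of zero, then $|\psi(x)-\psi(y)|\le\delta_\eta(x,y)/2$. If they lie on opposite sides and $|x|>\eta$, then $|\psi(x)-\psi(y)|\ge1/4$, and so $1-|\psi(x)-\psi(y)|\le C\delta_\eta(x,y)$. By (3) and Lemmas A.3 and A.9,
$$\mathbb E\|\hat\Pi_+-\Pi-\Delta\|_2^2\le C\,\mathbb EF(t_*)+\mathbb EL_0\le Cq\sqrt\ell .$$

*Linearization.* Let $\mathcal D_{jl}=V_{jl}(\psi(x_j)-\psi(x_l))/(x_j-x_l)$, using the derivative when $j=l$. Since $\psi(x)=\pi^{-1}\int_\eta^\infty\operatorname{Re}(x-\mathrm is)^{-1}ds$, we have entrywise
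$$\Delta-\mathcal D=\frac1\pi\int_{t_*}^\infty\operatorname{Re}H(t)\,\frac{dt}t .$$
For $t\le1$ we use Lemma A.3. For $t\ge1$, the weights in its proof satisfy $u_j\le2\min\{1,\lambda_j/(t\mu)\}$, so $\Sigma_2\le2\Sigma_1\le Ckt^{-1/\alpha}$, and we use Lemmas A.1 and A.2. This gives
$$\mathbb E\|\Delta-\mathcal D\|_2\le C\int_{t_*}^1\frac{q\ell}{\sqrt{kt}}\frac{dt}t+\frac{Ck^{3/2}}n\int_1^\infty t^{-3/(2\alpha)}\frac{dt}t\le C\sqrt q .$$

The entries of the two diagonal blocks of $\mathcal D$ are dominated in modulus by those of $\eta RVR$ at $t=t_*$. By Lemma A.3, these blocks have Hilbert–Schmidt norm $O_{\mathbb P}(\sqrt q)$. Also $L_+=\|\Pi(\hat\Pi_+-\Pi)\|_2^2$ and $L_-=\|(I-\Pi)(\hat\Pi_+-\Pi)\|_2^2$. Therefore
$$\sqrt{L_\pm}=\sqrt\Upsilon+O_{\mathbb P}(\sqrt q\,\ell^{1/4}),\qquad \Upsilon=\sum_{j\le k<l}c_{jl}\frac{V_{jl}^2}{\lambda_j\lambda_l}, \tag{13}$$
where
$$c_{jl}=\frac{\lambda_j\lambda_l}{(\lambda_j-\lambda_l)^2}\,(\psi(x_j)-\psi(x_l))^2 .$$

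*The mean of $\Upsilon$.* By independence, $\mathbb E\Upsilon=n^{-1}\sum c_{jl}$. For $l>2k$ we have $c_{jl}\le C\lambda_l/\lambda_k$, and these terms total $O(k^2)$. For $l\le2k$ and $d=l-j$,
$$c_{jl}\le Ck^2/\max\{d,m_*\}^2 .$$
There are at most $d$ pairs at distance $d$, and exactly $d$ when $d\le k$. So the distances $d\le m_*\ell^2$ and $d>k/\ell$ contribute $O(k^2\log\ell)$.

Uniformly over the remaining distances, $\lambda_j\lambda_l/(\lambda_j-\lambda_l)^2\sim k^2/(\alpha d)^2$. All but $2d/\ell$ of the pairs at distance $d$ have $m_j,m_l>m_*\ell$. For those pairs, (5) gives $\psi(x_j)-\psi(x_l)=1-O(1/\ell)$. Hence
$$\sum c_{jl}=(1+o(1))\frac{k^2}{\alpha^2}\log\frac{k}{m_*\ell^3}+O(k^2\log\ell)\sim\frac{k^2\ell}{\alpha^2}.$$

*Concentration.* Each $V_{jl}^2/(\lambda_j\lambda_l)$ with $j\ne l$ has variance at most $C/n^2$, and terms with no common index are independent. Every row sum and column sum of $(c_{jl})$ is $O(k^2)$. Thus $\operatorname{Var}\Upsilon\le Cq^2\ell$, and $\Upsilon/(q\ell)\to\alpha^{-2}$ in probability. The claim follows from (13) and (6). ∎

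**Proof of Theorem 2.2.** We first check that $\mathbb P(\mathcal E)\to1$. If $k=o(n^{2/3})$, this follows from (7). For centered Gaussian vectors with covariance $\Sigma$, Koltchinskii and Lounici (2017) show that the sample covariance satisfies
$$\mathbb E\|\hat\Sigma-\Sigma\|\le C\big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/n}+\operatorname{tr}\Sigma/n\big).$$
Applied to $\Lambda^{-1/2}X$, this gives $\mathbb E\|K_0\|\le C\sqrt{k/n}\to0$ in the Gaussian case.

(i) Since $q\ge1$, the right side of (10) is at most $C(\sqrt k\,\nu_n+q\sqrt\ell)$. By Proposition A.10 and Lemma A.6,
$$Z_n^2-\widetilde Z_n^2=-(1+o_{\mathbb P}(1))\,q\ell/\alpha^2+O_{\mathbb P}(\sqrt k\,\nu_n).$$
As $q\ell=o(k)$, we have $Z_n+\widetilde Z_n=(2+o_{\mathbb P}(1))\sqrt k$. Dividing gives (i).

(ii) We have $\|g\|-\sqrt k\rightsquigarrow\mathcal N(0,\frac12)$ and $\widetilde Z_n-\|g\|=O_{\mathbb P}(\nu_n)$. The case $\theta=0$ follows from Theorem 2.1. In the other cases $k\ge\sqrt n$ eventually, so (i) applies. If $0<\theta<\infty$, then $\log(n/k)\sim\frac13\log n$, which gives the stated shift. If the ratio diverges, then so does $k^{3/2}\log(n/k)/n$, as one sees by treating $k\le n^{3/4}$ and $k>n^{3/4}$ separately.

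(iii) Sufficiency is Theorem 2.1. For necessity, apply (ii) along a subsequence on which $k^{3/2}(\log n)/n$ has a positive or infinite limit.

(iv) Here $\gamma_n\asymp q\ell/\sqrt k$, $\widetilde Z_n=\|g\|$ and $\mathbb P(\mathcal E^c)\le C\gamma_n^2$. Put $U=(\|g\|^2-k)/\sqrt k$. By (10),
$$\mathbb E\arctan U-\mathbb E\arctan\frac{Z_n^2-k}{\sqrt k}=\mathbb E\big[\arctan U-\arctan(U-L/\sqrt k)\big]+o(\gamma_n).$$
The integrand on the right is nonnegative. It is at least $c\gamma_n$ on the event $\{|U|\le2,\ L\ge q\ell/(2\alpha^2)\}$, whose probability is at least $\frac12-o(1)$. The left side depends only on the marginal laws, and under any coupling it is at most $\pi$ times the left side of (1). ∎
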